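\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\fm}{\mathfrak m}
\newcommand{\oD}{\overline D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Mat\'ern Kernel Bases for Smooth Elliptic Dirichlet Problems:\\
Convergence to the Green's Function and a Weak Maximum Principle}
\author{Claude}
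\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed kernel regression represents the solution operator of a boundary value problem by a kernel basis, with one function for each node. Hu and Ortega have proposed reading this basis as an approximate Green's function. We prove such a statement for uniquely solvable second-order elliptic Dirichlet problems with smooth coefficients on smooth bounded domains in $\R^d$, $d\ge2$, and Mat\'ern kernels of any real Sobolev order $m>2+d/2$. The results cover quasi-uniform nodes with comparable interior and boundary spacing, including collocation without regularization, and random nodes with regularization above an explicit level. Up to a quadrature weight and away from its node, each basis function approaches the Poisson kernel if the node is on the boundary, and the Green's function if the node stays away from the boundary.

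In the same setting we prove a weak discrete maximum principle: the learned operator is bounded in the maximum norm, independently of the number of nodes and without a logarithmic factor. It converges uniformly for every Riemann integrable source and continuous boundary datum, with no source condition. Unregularized collocation attains the optimal sampling rate simultaneously on all H\"older classes of order below $m-2$.
\end{abstract}

\section{Introduction}

Much of the theory of elliptic equations rests on the Green's function and the maximum principle. The first describes how an input at one point affects the solution at another. The second makes the problem well posed for data that are merely continuous. A numerical solution operator that is to be reused for arbitrary inputs should inherit both.

We study this question for the Dirichlet problem
\begin{equation}\label{pde}
\begin{cases}\cL u=f,&\text{in }D,\\ u=g,&\text{on }\Gamma=\partial D,\end{cases}
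\end{equation}
where $\cL$ is elliptic of order two. Write $h=(f,g)$, viewed as one function on $\oD$, and let $\cT:h\mapsto u$ be the solution operator. Hu and Ortega \cite{HO} observed that kernel ridge regression on the residuals of \eqref{pde} at nodes $X_1,\dots,X_N$ defines an operator
\[
\hT h=\sum_{i=1}^N h(X_i)\,\psi_i ,
\]
whose {\bfi kernel basis} $\psi_1,\dots,\psi_N$ does not depend on $h$. By comparison with Green's formula, they interpreted the $\psi_i$ as approximations of the Green's function and its normal derivative. They also reported good accuracy for discontinuous inputs. Their convergence theorem covers neither observation, since it assumes that the solution lies in the reproducing kernel Hilbert space (RKHS) and satisfies a source condition. \textit{Our goal is to prove, for Mat\'ern kernels and smooth problems, that the kernel basis does reproduce the Green's function, and that $\hT$ is stable and convergent in the maximum norm for rough inputs.}

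\subsection{Literature review}

Without regularization, $\hT$ is symmetric kernel collocation \cite{Fass,FS}. With regularization, it is the posterior mean of a Gaussian process conditioned on the equation \cite{RPK}. The classical error analysis \cite{FS,GW} and its nonlinear extension \cite{BCHOS} bound the RKHS norm of the estimator by that of the solution and then apply sampling inequalities. The technique of \cite{NWW} for escaping the native space has been carried over to collocation \cite{SW}, but it requires a Sobolev space on which the collocation functionals are still continuous. For \eqref{pde} this means $u\in H^s$ with $s>2+d/2$, and so $u\in C^2(\oD)$.

Rougher solutions have been treated in other ways. Bona-Pellissier et al.\ \cite{PIKS} prove mean-square consistency of the residuals for universal kernels, deduce Sobolev convergence by elliptic regularity, and give rates under source conditions. Baptista et al.\ \cite{Bap} replace point values of the forcing by weak measurements. Schaback \cite{Scha} obtains uniformly stable discretizations by testing a trial space at sufficiently many additional points. Bonito et al.\ \cite{BDPS} determine optimal recovery rates from point values in the energy norm and design losses that match them. To our knowledge, neither pointwise convergence of the kernel basis nor a uniform maximum-norm bound for $\hT$ has been proved.

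The closest results of this kind concern other methods. For finite elements, the weak discrete maximum principle is due to Schatz \cite{Schatz}. For smoothing splines, Silverman \cite{Sil} described the local weight given to each observation. For kernel interpolation on closed manifolds, Hangelbroek, Narcowich, and Ward \cite{HNW} bounded the Lebesgue constant through exponential decay of the Lagrange functions; see \cite{HNRW} for localized bases on subdomains. Here the $\psi_i$ cannot decay quickly, because they must reproduce the Green's function. We localize the pair $(\cL\psi_i,\psi_i|_\Gamma)$ instead. The argument uses subspace decomposition as in \cite{KY}, the idea of Jaffard \cite{Jaf} that off-diagonal decay survives inversion, the squaring argument of Brandenburg \cite{Bra}, and the regularity theory of Grubb \cite{Gru} for fractional-order operators.

\subsection{Main results}

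All results assume that $D\subset\R^d$, $d\ge2$, is smooth and bounded, that $\cL$ has smooth coefficients, that \eqref{pde} is uniquely solvable, and that the kernel is Mat\'ern of Sobolev order $m>2+d/2$. The nodes, their weights $w_i$, and the regularization must form an admissible design (Definition~\ref{def:adm}). Such a design has an interior resolution $\ell_1$ and a boundary resolution $\ell=\ell_2$. Quasi-uniform collocation is admissible, and so is the random design of \cite{HO} for densities that are positive and continuous in the interior and on the boundary.

\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:meth}, we transfer the RKHS inner product to the space of inputs. The resulting form is nonlocal. Its off-diagonal bound (Proposition~\ref{prop:Q}) decays slowly along $\Gamma$, but gains a factor for the distance of each argument from $\Gamma$. We show that the estimator inherits this bound, uniformly in the regularization (Theorem~\ref{thm:loc}).

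\item In Section~\ref{sec:green}, we bound the kernel basis pointwise (Theorem~\ref{thm:bounds}) and identify its limit. Let $\cG(x,y)$ be the Green's function for $y\in D$ and the Poisson kernel for $y\in\Gamma$. There are quadrature weights $\omega_i$, independent of $x$, such that for every $\sigma<\min\{1,m-3\}$,
\[
\psi_i(x)=\omega_i\,\cG(x,X_i)+O(w_i\ell^\sigma).
\]
This holds uniformly when $x$ stays away from $X_i$, and $X_i$ either lies on $\Gamma$ or stays away from it (Theorem~\ref{thm:green}). For independent nodes with density $p$ and a ridge parameter $\lambda\to0$ satisfying $N\lambda^{d/(2m-4)}/\log N\to\infty$, we obtain, almost surely and with the same uniformity,
\[
Np(X_i)\,\psi_i(x)-\cG(x,X_i)\longrightarrow0
\qquad\text{(Theorem~\ref{thm:random}).}
\]

\item In Section~\ref{sec:err}, we prove the weak maximum principle (Theorem~\ref{thm:max})
\[
\sup_{x\in D}\sum_{i=1}^N|\psi_i(x)|\le C
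\]
and, for $0<\beta,\gamma<m-2$, the operator error bound (Theorem~\ref{thm:rate})
\[
\|\hT h-\cT h\|_{L^\infty(D)}\le C\bigl(\ell_1^\beta\|f\|_{C^\beta}+\ell_2^\gamma\|g\|_{C^\gamma}\bigr).
\]
For unregularized quasi-uniform collocation, no deterministic method using the same numbers of point values has a better order. We also prove convergence for discontinuous inputs, away from the discontinuities of $g$ (Corollary~\ref{cor:disc}).
\end{enumerate}
Section~\ref{sec:concl} discusses the scope of the results, and Appendix~\ref{app} proves Proposition~\ref{prop:Q}.

\section{Methodology}\label{sec:meth}

Let $D\subset\R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$, outer normal $\mathbf n$, and surface measure $\mathrm dS$. Put $\delta(x)=\operatorname{dist}(x,\Gamma)$. Let
\[
\cL u=-\operatorname{tr}(A\nabla^2u)+\mathbf b\cdot\nabla u+cu
\]
have real coefficients in $C^\infty(\oD)$, with $A$ symmetric and positive definite on $\oD$. We assume that \eqref{pde} with $h=0$ has only the zero solution. No sign condition is imposed on $c$, so the Helmholtz equation at a fixed nonresonant frequency is included.

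\subsection{Problem formulation}

Write $\Lambda=(1-\Delta)^{1/2}$, and let $\|u\|_{s,p}=\|\Lambda^su\|_{L^p(\R^d)}$ be the norm of $H^s_p$, with $H^s=H^s_2$. Fix a real number $m>2+d/2$. The {\bfi Mat\'ern kernel} $K$ is the reproducing kernel of $H^m(\R^d)$ for the inner product $\langle u,v\rangle=\int\Lambda^mu\,\Lambda^mv$. Other fixed length scales reduce to this one by dilation. We index the interior by $1$ and the boundary by $2$:
\[
(D_1,d_1,a_1)=(D,d,a),\qquad (D_2,d_2,a_2)=(\Gamma,d-1,b),\qquad a=m-2,\quad b=m-\tfrac12 .
\]
Note that $a_j>d_j/2$ and $a>1$. For $1<p<\infty$, elliptic regularity \cite[Chapter 4]{Tri} shows that
\begin{equation}\label{iso}
Pu=(\cL u|_D,u|_\Gamma),\qquad P:H^m_p(D)\to Z_p:=H^a_p(D)\times B^{m-1/p}_{p,p}(\Gamma),
\end{equation}
is an isomorphism with inverse $\cT$. We write $Z=Z_2=H^a(D)\times H^b(\Gamma)$.

\medskip\noindent{\bf The Green's function.}\quad
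Let $\Phi(r)=r^{2-d}$ for $d\ge3$ and $\Phi(r)=\log(2+1/r)$ for $d=2$. The Green's function $G$ is smooth on $\oD\times\oD$ off the diagonal and vanishes when either argument is on $\Gamma$. Moreover $|G(x,y)|\le C\Phi(|x-y|)$, and its derivatives of order $n\ge1$ are $O(|x-y|^{2-d-n})$ \cite{Kra}.

Fix $\phi\in C^\infty(\oD)$, positive in $D$, with $\phi=0$ and $-A\mathbf n\cdot\nabla\phi=1$ on $\Gamma$. Then $W(x,y)=G(x,y)/\phi(y)$ is smooth up to the boundary off the diagonal. For $y\in\Gamma$ it equals the Poisson kernel $-A\mathbf n\cdot\nabla_yG(x,y)$. Integrating the derivative bounds from the boundary, as in \cite{DS}, gives
\begin{equation}\label{W}
|W(x,y)|\le C|x-y|^{1-d}\min\{1,\delta(x)/|x-y|\}.
\end{equation}
Green's formula for $z=(f,g)$ reads
\begin{equation}\label{rep}
\cT z(x)=\int_{\oD}W(x,y)\dd\fm_z(y),\qquad \mathrm d\fm_z=\phi f\dd y+g\dd S .
\end{equation}
We set $\cG(x,y)=G(x,y)$ for $y\in D$ and $\cG(x,y)=W(x,y)$ for $y\in\Gamma$.

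\medskip\noindent{\bf The estimator.}\quad
A {\bfi design} consists of distinct nodes $X_1,\dots,X_N\in\oD$, weights $w_i>0$, and parameters $\lambda_1,\lambda_2\ge0$. Let $N_j$ be the number of nodes in $D_j$, and let $\mu_j$ be the measure with mass $w_i$ at each of them. The kernel basis is
\begin{equation}\label{basis}
(\psi_1,\dots,\psi_N)^\top=\bigl(P^{(1,1)}K(X,X)+\operatorname{diag}(\lambda_{j(i)}/w_i)\bigr)^{-1}P^{(1,0)}K(X,\cdot),
\end{equation}
where $X_i\in D_{j(i)}$ and the superscripts show the arguments on which $P$ acts. The Gram matrix is positive definite because $P$ maps $H^m$ onto $Z$. If $\lambda_1,\lambda_2>0$, then $\hT h=\sum_ih(X_i)\psi_i$ minimizes
\begin{equation}\label{risk}
\langle u,u\rangle+\sum_{j=1}^2\lambda_j^{-1}\int|Pu-h|^2\dd\mu_j
\end{equation}
over $H^m$. The estimator of \cite{HO} has $w_i=1/N$ and $\lambda_1=\lambda_2$.

\begin{definition}[Admissible designs]\label{def:adm}
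Fix $\theta\ge1$. A design is {\bfi admissible} if there are $\eta_1,\eta_2>0$ such that, with $\ell_j=\eta_j+\lambda_j^{1/(2a_j)}$, the following hold for $j=1,2$.
\begin{enumerate}[label=(A\arabic*)]
\item $\theta^{-1}\eta_j^{d_j}\le\mu_j(B(x,\eta_j))\le\theta\eta_j^{d_j}$ for every $x\in D_j$.
\item Either $\lambda_j\ge\eta_j^{2a_j}$, or the nodes in $D_j$ are $\eta_j/\theta$-separated and have weights $w_i\ge\eta_j^{d_j}/\theta$.
\item $\ell_1\le\theta\ell_2$ and $\ell_2^b\le\theta\ell_1^a$.
\end{enumerate}
We write $\ell=\ell_2$, and we require $\ell$ to be below a small constant depending on $D,\cL,m,\theta$.
\end{definition}

From now on every design is admissible. Constants, including those in $\lesssim$ and $\asymp$, depend only on $D,\cL,m,\theta$ and the exponents in the statement. A subscript shows any further dependence. By (A1), $\mu_j(B(x,s))\lesssim s^{d_j}$ for $s\gtrsim\eta_j$. There are two main examples.

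\medskip\noindent{\bf Quasi-uniform designs.}\quad
Suppose that the fill and separation distances of the nodes in $D$ and of the nodes on $\Gamma$ are all comparable to a small number $\eta$. Take $w_i=1/N_{j(i)}$ and any small $\lambda_1=\lambda_2=\lambda\ge0$. This design is admissible with $\eta_1=\eta_2\asymp\eta$, since $\ell_2^b\lesssim\eta^b+\sqrt\lambda\lesssim\ell_1^a$. The case $\lambda=0$ is symmetric collocation.

\medskip\noindent{\bf Random designs.}\quad
Let the nodes be independent with law $p\,(\mathrm dx+\mathrm dS)$, where $p|_D$ and $p|_\Gamma$ are uniformly continuous and bounded away from zero. Take $w_i=1/N$ and deterministic parameters $\lambda_1=\lambda_2=\lambda$ such that
\begin{equation}\label{lam}
\lambda\to0,\qquad N\lambda^{d/(2m-4)}/\log N\to\infty .
\end{equation}
Let $\eta_j=(C\log N/N)^{1/d_j}$ with $C$ large. Chernoff's inequality, a union bound over a net, and the Borel--Cantelli lemma give (A1) almost surely for large $N$. Conditions (A2) and (A3) follow from $\eta_2\le\eta_1\le\lambda^{1/(2a)}\le\lambda^{1/(2b)}$. Here $\ell_1^a\asymp\ell_2^b\asymp\sqrt\lambda$, so the two resolutions have different orders. Condition \eqref{lam} allows $\lambda=N^{-\kappa}$ for all $0<\kappa\le1$, which includes the range $0<\kappa<1/2$ of \cite{HO}.

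\subsection{An operator-theoretic formulation on the input space}

The basis \eqref{basis} is continuous in $(\lambda_1,\lambda_2)\in[0,\infty)^2$, and our constants do not depend on these parameters. It therefore suffices to give all proofs for $\lambda_1,\lambda_2>0$.

For $z\in Z$, let $Jz\in H^m(\R^d)$ be the solution of $Pu=z$ with least norm. It equals $\cT z$ on $D$ and is orthogonal to all functions that vanish on $D$. Define
\[
Q(z,v)=\langle Jz,Jv\rangle,\qquad \cA(z,v)=Q(z,v)+\sum_j\lambda_j^{-1}\int zv\dd\mu_j ,
\]
and $\|z\|_\cA^2=\cA(z,z)$. Then $Q(z,z)\asymp\|z\|_Z^2$. The minimizer of \eqref{risk} is $J\hat z$, where $\hat z=P\hT h$ solves
\begin{equation}\label{EL}
\cA(\hat z,v)=\sum_j\lambda_j^{-1}\int hv\dd\mu_j\qquad\text{for all }v\in Z.
\end{equation}
If $h\in Z$, this gives the error equation
\begin{equation}\label{erreq}
\cA(\hat z-h,v)=-Q(h,v).
\end{equation}

A {\bfi net at scale $t$} is a maximal $t$-separated set $\{x_\nu\}\subset\oD$. Its cells $B_\nu$ are the closed balls of radius $2t$ about the $x_\nu$. We fix a partition of unity $\{\chi_\nu\}$ on $\oD$ with $0\le\chi_\nu\le1$, $\operatorname{supp}\chi_\nu\subset B_\nu$, and $|\nabla^n\chi_\nu|\le C_nt^{-n}$. For a function $v$ on $D_j$ and $t\lesssim1$, put $[v]_t=\|v\|_{H^{a_j}}+t^{-a_j}\|v\|_{L^2}$. After dilation by $1/t$, the usual embedding and localization properties of Sobolev spaces give
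\begin{gather}
\|v\|_{L^q}\lesssim t^{a_j-d_j/2+d_j/q}[v]_t\qquad(2\le q\le\infty),\label{sob}\\
\sum_\nu[\chi_\nu v]_t^2\lesssim[v]_t^2,\qquad
\Bigl[\sum_\nu v_\nu\Bigr]_t^2\lesssim\sum_\nu[v_\nu]_t^2\quad\text{if }\operatorname{supp}v_\nu\subset B_\nu .\label{locprin}
\end{gather}
By Poincar\'e's inequality, $[v]_t\asymp\|v\|_{H^{a_j}}$ when $v$ is supported in a ball of radius $Ct$. For $z=(f,g)$ we write
\[
\|z\|_*=[f]_{\ell_1}+[g]_{\ell_2}.
\]

\begin{lemma}\label{lem:samp}
We have $\|z\|_*\lesssim\|z\|_\cA$ for all $z\in Z$.
\end{lemma}

\begin{proof}
If a finite set $Y\subset D_j$ has fill distance $O(\eta_j)$, the sampling inequality of \cite{ALT}, applied in charts when $j=2$, states that
\[
\|v\|_{L^2}^2\lesssim\eta_j^{2a_j}\|v\|_{H^{a_j}}^2+\eta_j^{d_j}\sum_{y\in Y}|v(y)|^2 .
\]
Take a maximal disjoint family of balls of radius $\eta_j$ centered in $D_j$. In each ball choose a node of $D_j$ at which $|v|$ is smallest. For this set $Y$, the last term is $\lesssim\int v^2\dd\mu_j$ by (A1). Divide by $\ell_j^{2a_j}\ge\max\{\eta_j^{2a_j},\lambda_j\}$.
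\end{proof}

The sampling terms in $\cA$ are local, so all interaction between distant points comes from $Q$. The next proposition bounds this interaction. It does not involve the nodes, and it is proved in Appendix~\ref{app}.

\begin{proposition}[Off-diagonal decay]\label{prop:Q}
Let $z_i\in Z$ be supported in $B(x_i,\rho_i)$, where $x_i\in\oD$ and $\rho_i\lesssim1$, for $i=1,2$.
\begin{enumerate}[label=(\alph*)]
\item If $2\le q<\infty$ and $z\in Z\cap Z_q$, then $|Q(z,z_1)|\lesssim\rho_1^{d/2-d/q}\|z\|_{Z_q}\|z_1\|_Z$.
\item There is a constant $C_0$ with the following property. Suppose $R=|x_1-x_2|\ge C_0\max_i\rho_i$, and put $r_i=\rho_i+\min\{\delta(x_i),R\}$. Then, for $0<\eps<1/2$,
\[
|Q(z_1,z_2)|\lesssim\prod_{i=1}^2\Bigl(\frac{\rho_i}{R}\Bigr)^{d/2}\Bigl(\frac R{r_i}\Bigr)^{\eps/2}\Bigl(\frac{\rho_i}{r_i}\Bigr)^{a}\|z_i\|_Z .
\]
\end{enumerate}
\end{proposition}

\subsection{From off-diagonal decay to localized estimators}

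Choose exponents
\begin{equation}\label{exps}
1<\alpha\le a,\qquad 0<\eps<\min\{\tfrac12,\alpha-1\},\qquad \sigma=\alpha-1-\eps .
\end{equation}
For $x,y\in\oD$, put $R_t(x,y)=1+|x-y|/t$, $\delta_t(x)=1+\delta(x)/t$, and
\[
k_t(x,y)=\frac{R_t(x,y)^{\eps-d}}{\min\{\delta_t(x),R_t(x,y)\}^{\alpha}\,\min\{\delta_t(y),R_t(x,y)\}^{\alpha}} .
\]
Proposition~\ref{prop:Q}(b), together with the Cauchy--Schwarz inequality for nearby points, gives
\begin{equation}\label{Qk}
|Q(z_1,z_2)|\lesssim k_t(x_1,x_2)\|z_1\|_Z\|z_2\|_Z\qquad\text{if }\operatorname{supp}z_i\subset B(x_i,Ct).
\end{equation}
The numerator of $k_t$ is not summable over a $d$-dimensional net. The next lemma shows that the boundary factors make up for this. For a net at scale $t$, write $\delta_\nu=\delta_t(x_\nu)$ and let $I_\Gamma=\{\nu:B_\nu\cap\Gamma\ne\emptyset\}$.

\begin{lemma}\label{lem:k}
For $x,x',y\in\oD$ and $s\ge1$, the following hold.
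\begin{enumerate}[label=(\alph*)]
\item $\sum_{R_t(x,x_\nu)\ge s}k_t(x,x_\nu)\lesssim s^{\eps-1}$.
\item $\sum_{R_t(x,x_\nu)\ge s,\ R_t(x_\nu,y)\ge s}k_t(x,x_\nu)k_t(x_\nu,y)\lesssim s^{\eps-1}k_t(x,y)$.
\item $k_t(x',y)\le R_t(x,x')^{d+2\alpha}k_t(x,y)$.
\item $\sum_{\nu\in I_\Gamma}k_t(x,x_\nu)\asymp\delta_t(x)^{-2-\sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $Cs^{d-1}\min\{n,s\}$ net points satisfy $R_t(x,x_\nu)\le s$ and $\delta_\nu\le n$. Dyadic summation in $n$ gives
\begin{equation}\label{count}
\sum_{R_t(x,x_\nu)\le s}\min\{\delta_\nu,s\}^{-\alpha}\lesssim s^{d-1},\qquad
\sum_{R_t(x,x_\nu)\le s}\delta_\nu^{1-\alpha}\lesssim s^{d+1-\alpha},
\end{equation}
the second bound for $\alpha<2$. Put
$\bar k_\nu=k_t(x,x_\nu)\min\{\delta_t(x),R_t(x,x_\nu)\}^\alpha$.
The first bound yields $\sum_{R_t(x,x_\nu)\ge s}\bar k_\nu\lesssim s^{\eps-1}$, and (a) follows.

Next, $R_t(x,y)\le R_t(x,x')R_t(x',y)$ and $\delta_t(x)\le R_t(x,x')\delta_t(x')$. These inequalities prove (c). They also show that $\max\{1,\delta_t(x)/\delta_\nu\}\le\min\{\delta_t(x),R_t(x,x_\nu)\}$.

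In (b), by symmetry, it suffices to sum over the indices with $|x_\nu-y|\ge|x-y|/2$. For these,
\[
k_t(x,x_\nu)k_t(x_\nu,y)\lesssim k_t(x,x_\nu)\max\{1,\delta_t(x)/\delta_\nu\}^\alpha\,k_t(x,y)\le\bar k_\nu\,k_t(x,y),
\]
which proves (b). Finally, for $\nu\in I_\Gamma$ we have $R_t(x,x_\nu)\ge\delta_t(x)/3$ and $k_t(x,x_\nu)\asymp R_t(x,x_\nu)^{\eps-d}\delta_t(x)^{-\alpha}$. Summation over the $(d-1)$-dimensional set $I_\Gamma$ gives (d).
\end{proof}

To handle both resolutions, we let $(V,t)$ denote either $(Z,\ell_2)$ or $(Z^0,\ell_1)$, where $Z^0=H^a(D)\times\{0\}$. Take a net at scale $t$, and let $V_\nu$ be the subspace of elements of $V$ supported in $B_\nu$.

\begin{theorem}[{\bf Localization}]\label{thm:loc}
For $z\in V$, let $F_\nu(z)=\sup\{\cA(z,v):v\in V_\nu,\ \|v\|_\cA\le1\}$. Then
\[
\|\chi_\nu z\|_*\lesssim\|\chi_\nu z\|_\cA\lesssim\sum_{\nu'}k_t(x_\nu,x_{\nu'})F_{\nu'}(z).
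\]
\end{theorem}

\begin{proof}
Give $V$ and each $V_\nu$ the inner product $\cA$. Define $\Sigma:\bigoplus_\nu V_\nu\to V$ by summation, and put $\Theta z=(\chi_\nu z)_\nu$. Both maps are uniformly bounded. For the sampling terms this follows from the bounded overlap of the cells. For $Q$ it follows from \eqref{locprin}, Lemma~\ref{lem:samp}, and $\ell_1\le\theta\ell_2$. Also $\Sigma\Theta=I$. Set
\[
E=I-\Theta\Sigma,\qquad M=\Sigma^*\Sigma+E^*E .
\]
Since $I=\Theta\Sigma+E$, we have $cI\le M\le CI$. Since $E\Theta=0$, we have $\Theta z=M^{-1}\Sigma^*z$. The component $\nu$ of $\Sigma^*z$ has norm $F_\nu(z)$. It remains to bound the blocks of $M^{-1}$.

For a block operator $Y$, let $|Y|_k=\max_{\nu,\nu'}\|Y_{\nu\nu'}\|/k_t(x_\nu,x_{\nu'})$. The operator $E^*E$ couples only cells at distance $O(t)$, and $\cA=Q$ on pairs with disjoint supports. Thus $|M|_k\lesssim1$ by \eqref{Qk}. Schur's test and Lemma~\ref{lem:k}(a),(b) give $\|Y\|\lesssim|Y|_k$ and $|YY'|_k\lesssim|Y|_k|Y'|_k$.

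In a block of $Y^2$, separate the $O(s^d)$ intermediate indices within distance $st$ of one of the two endpoints. Use Lemma~\ref{lem:k}(c) for these and (b) for the others. This gives
\[
|Y^2|_k\lesssim s^{2d+2\alpha}\|Y\|\,|Y|_k+s^{\eps-1}|Y|_k^2\qquad(s\ge1).
\]
Balancing the two terms, we get $|Y^2|_k\lesssim\|Y\|^\vartheta|Y|_k^{2-\vartheta}$ with $\vartheta=(1-\eps)/(2d+2\alpha+1-\eps)$.

Now take $Y=I-\tau M$, with a fixed $\tau>0$ such that $\|Y\|\le\varrho<1$. The numbers $y_n=\varrho^{-2^n}|Y^{2^n}|_k$ satisfy $y_{n+1}\le Cy_n^{2-\vartheta}$, so $y_n\le\exp(C(2-\vartheta)^n)$. The binary expansion of $n$ then gives
\[
|Y^n|_k\le\varrho^n\exp\bigl(Cn^{\log_2(2-\vartheta)}\bigr)\qquad(n\ge1).
\]
This is summable, so $M^{-1}=\tau\sum_{n\ge0}Y^n$ satisfies $|M^{-1}|_k\lesssim1$.
\end{proof}

\begin{corollary}[Response to a local input]\label{cor:data}
Let $y\in\oD$, and let $h$ vanish at all nodes outside $D_j\cap B(y,3t)$, where $j=1$ if $V=Z^0$. Let $\hat z\in V$ satisfy \eqref{EL} for all $v\in V$. Then
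\[
\|\chi_\nu\hat z\|_*\lesssim e\,k_t(x_\nu,y),\qquad
e=\ell_j^{-a_j}\min\bigl\{\|h\|_{L^2(\mu_j)},\ \ell_j^{-d_j/2}\|h\|_{L^1(\mu_j)}\bigr\}.
\]
\end{corollary}

\begin{proof}
Suppose first that $\lambda_j\ge\eta_j^{2a_j}$, so that $\lambda_j\asymp\ell_j^{2a_j}$. We have $\|v\|_{L^2(\mu_j)}\le\lambda_j^{1/2}\|v\|_\cA$. By \eqref{sob} and Lemma~\ref{lem:samp}, also $\|v\|_{L^\infty(D_j)}\lesssim\ell_j^{a_j-d_j/2}\|v\|_\cA$. Hence $F_\nu(\hat z)\lesssim e$, and $F_\nu(\hat z)=0$ unless $|x_\nu-y|\le5t$. Apply Theorem~\ref{thm:loc} and Lemma~\ref{lem:k}(c).

Otherwise $\ell_j\asymp\eta_j$ and the second alternative in (A2) holds. Interpolate $h$ at the nodes by $\zeta\in V$, whose component $j$ is a sum of disjoint bumps of radius $c\eta_j$ and whose other component is zero. Then $\zeta$ is supported in $B(y,Ct)$, and
\[
\|\zeta\|_*\lesssim\eta_j^{d_j/2-a_j}\Bigl(\sum_i h(X_i)^2\Bigr)^{1/2}\lesssim e .
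\]
By \eqref{erreq} and \eqref{Qk}, $F_\nu(\hat z-\zeta)\lesssim e\,k_t(x_\nu,y)$. Apply Theorem~\ref{thm:loc} and Lemma~\ref{lem:k}(b) to $\hat z-\zeta$, and add $\zeta$.
\end{proof}

\section{Pointwise bounds and convergence of the kernel basis}\label{sec:green}

Corollary~\ref{cor:data} shows that $P\psi_i$ is concentrated near $X_i$. Since $\psi_i=\cT P\psi_i$ in $D$, the basis function solves \eqref{pde} with an approximate point source. We first convert bounds on cells into bounds on the solution. Nets are at scale $\ell$ unless we say otherwise.

\begin{lemma}\label{lem:cells}
Let $z=(f,g)\in Z$.
\begin{enumerate}[label=(\alph*)]
\item Let $\alpha<2$, and let $Y\subset\oD$ be a finite set of points within distance $2\ell$ of $\Gamma$. If $\|\chi_\nu z\|_Z\le\ell^{d/2-m}\sum_{y\in Y}k_\ell(x_\nu,y)$ for all $\nu$, then
\[
|\cT z(x)|\lesssim\sum_{y\in Y}\delta_\ell(x)^{1-\eps}R_\ell(x,y)^{\eps-d}.
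\]
\item Let $2d<q<\infty$. If $\|\chi_\nu z\|_*\le\ell_1^{-a}\ell^{d/2}c_\nu$ for all $\nu$, then $\|\cT z\|_{L^\infty}\lesssim(\ell^d\sum_\nu c_\nu^q)^{1/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{sob},
\begin{equation}\label{cellsup}
\ell^2\|\chi_\nu f\|_{L^\infty}+\|\chi_\nu g\|_{L^\infty}\lesssim\ell^{m-d/2}\|\chi_\nu z\|_Z .
\end{equation}

(a) The estimates below are additive in $y$, so we take $Y=\{y\}$. Put $\kappa_\nu=R_\ell(x_\nu,y)^{\eps-d}\delta_\nu^{1-\alpha}$, which is comparable to $\delta_\nu k_\ell(x_\nu,y)$. On $B_\nu$ we have $\phi\lesssim\ell\delta_\nu$. By \eqref{W}, $\int_\Gamma|W(x,\cdot)|\dd S\lesssim1$. Hence \eqref{W}, \eqref{rep}, and \eqref{cellsup} give
\begin{equation}\label{onecell}
|\fm_{\chi_\nu z}|(\oD)\lesssim\ell^{d-1}\kappa_\nu,\qquad
|\cT(\chi_\nu z)(x)|\lesssim\kappa_\nu R_\ell(x,x_\nu)^{1-d}\min\Bigl\{1,\frac{\delta_\ell(x)}{R_\ell(x,x_\nu)}\Bigr\}.
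\end{equation}
The second bound in \eqref{count} implies
\begin{equation}\label{tail}
\sum_{R_\ell(x_\nu,y)\ge s}\kappa_\nu\lesssim s^{-\sigma}.
\end{equation}
Write $R=R_\ell(x,y)$. The cells with $|x_\nu-x|\ge|x-y|/2$ therefore contribute $O(\delta_\ell(x)R^{-d})$. On the remaining cells $R_\ell(x_\nu,y)\ge R/2$. Grouping them by the dyadic size $s$ of $R_\ell(x,x_\nu)$ and using \eqref{count}, we bound their contribution by a constant times
\begin{equation}\label{nearx}
R^{\eps-d}\sum_{s\text{ dyadic}}s^{2-\alpha}\min\{1,\delta_\ell(x)/s\}\lesssim R^{\eps-d}\delta_\ell(x)^{2-\alpha}.
\end{equation}
Since $\delta_\ell(x)\le3R$ and $2-\alpha<1-\eps$, part (a) follows.

(b) Normalize so that $\ell^d\sum c_\nu^q=1$. Then $c_\nu\le\ell^{-d/q}$. By \eqref{cellsup} and (A3),
\[
\ell^2\|f\|_{L^\infty}+\|g\|_{L^\infty}\lesssim\ell^{m-d/q}\ell_1^{-a}\lesssim\ell^{1/2-d/q}.
\]
So $g$ and the cells of $f$ within distance $4\ell$ of $x$ contribute $O(\ell^{1/2-d/q}\log(1/\ell))=O(1)$ to $\cT z(x)$. For the other cells, use $\|\chi_\nu f\|_{L^1}\lesssim\ell^{d/2}\ell_1^a\|\chi_\nu z\|_*\le\ell^dc_\nu$. Their contribution is at most $C\sum\ell^dc_\nu|x-x_\nu|^{1-d}$, which is bounded by H\"older's inequality because $q>d$.
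\end{proof}

\begin{theorem}[{\bf Pointwise bounds}]\label{thm:bounds}
Consider an admissible design, and let $x\in D$. If $X_i\in\Gamma$, then for every $\eps\in(0,1)$,
\begin{equation}\label{poisson}
|\psi_i(x)|\lesssim w_i\,\frac{(\ell+\delta(x))^{1-\eps}}{(\ell+|x-X_i|)^{d-\eps}} .
\end{equation}
If $X_i\in D$ and in addition $\ell_2\le\theta\ell_1$, then $|\psi_i(x)|\lesssim w_i\,\Phi(\ell+|x-X_i|)$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{poisson} for small $\eps$. Apply Corollary~\ref{cor:data} to the indicator of $X_i\in\Gamma$:
\begin{equation}\label{bnode}
\|\chi_\nu P\psi_i\|_*\lesssim w_i\ell^{1-d}\,\ell^{d/2-m}k_\ell(x_\nu,X_i).
\end{equation}
Lemma~\ref{lem:cells}(a) now gives \eqref{poisson}.

If $X_i\in D$ and $\ell_1\asymp\ell$, the corollary gives $\|\chi_\nu P\psi_i\|_Z\lesssim w_i\ell^{-a-d/2}k_\ell(x_\nu,X_i)$. By \eqref{cellsup} and the bounds for $G$ and $W$,
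\[
|\psi_i(x)|\lesssim w_i\sum_\nu k_\ell(x_\nu,X_i)\,\Phi(\ell+|x-x_\nu|).
\]
Let $R=R_\ell(x,X_i)$. The terms with $|x_\nu-x|\ge|x-X_i|/2$ sum to $O(\Phi(\ell R))$ by Lemma~\ref{lem:k}(a). By \eqref{count}, the others sum to at most $CR^{\eps-d}\sum_{s}s^{d-1}\Phi(\ell s)$, where $s\le 2R$ is dyadic. This is $O(R^{\eps-1}\Phi(\ell R))$.
\end{proof}

We now identify the leading term. The strength of the approximate point source is
\[
\omega_i=\int_D\cL\psi_i\dd x\quad(X_i\in D),\qquad
\omega_i=\int_\Gamma\psi_i\dd S+\int_D\phi\,\cL\psi_i\dd x\quad(X_i\in\Gamma).
\]
For $r>0$, let $\mathcal E_r$ be the set of pairs $(x,i)$ such that $x\in D$, $|x-X_i|\ge r$, and either $X_i\in\Gamma$ or $\delta(X_i)\ge r$. The point $x$ may be arbitrarily close to $\Gamma$.

\begin{theorem}[{\bf Convergence to the Green's function and the Poisson kernel}]\label{thm:green}
Let $r>0$ and $0<\sigma<\min\{1,m-3\}$. For every admissible design with $\ell$ small enough in terms of $r$,
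\begin{equation}\label{main}
|\psi_i(x)-\omega_i\,\cG(x,X_i)|\lesssim_r w_i\ell^\sigma,\qquad|\omega_i|\lesssim_rw_i,\qquad(x,i)\in\mathcal E_r .
\end{equation}
The $\omega_i$ are quadrature weights: for $\varphi\in H^{a_j}(D_j)$,
\begin{equation}\label{quad}
\Bigl|\sum_{X_i\in D_j}\omega_i\varphi(X_i)-\int_{D_j}\varphi\Bigr|\lesssim\ell_1^{a}\|\varphi\|_{H^{a_j}} .
\end{equation}
\end{theorem}

\begin{proof}
{\it Boundary nodes.} Choose $\alpha<2$ and $\eps$ so that \eqref{exps} holds with the given $\sigma$. Let $z=P\psi_i$, so that $\omega_i=\fm_z(\oD)$. By \eqref{bnode}, the estimates \eqref{onecell}--\eqref{nearx} apply with $y=X_i$ to $z$ divided by $Cw_i\ell^{1-d}$. In particular cell $\nu$ has mass $O(w_i\kappa_\nu)$, and $|\omega_i|\lesssim w_i$. By \eqref{rep},
\[
\psi_i(x)-\omega_i\cG(x,X_i)=\sum_\nu\int\bigl(W(x,y)-W(x,X_i)\bigr)\dd\fm_{\chi_\nu z}(y).
\]
For the cells with $|x_\nu-x|<|x-X_i|/2$, estimate the two terms separately by \eqref{nearx} and \eqref{tail}. Since $R_\ell(x,X_i)\ge r/\ell$ and $\delta_\ell(x)\lesssim1/\ell$, both are $O_r(w_i\ell^\sigma)$. On every other cell, smoothness of $W$ gives $|W(x,y)-W(x,X_i)|\lesssim_r\ell R_\ell(x_\nu,X_i)$. By \eqref{tail} and $\sigma<1$, we have $\sum_\nu\kappa_\nu\ell R_\ell(x_\nu,X_i)\lesssim\ell^\sigma$. This proves \eqref{main} for $X_i\in\Gamma$.

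{\it Interior nodes.} Let $\delta(X_i)\ge r$. In this part we use the exponents $\alpha=a$ and $\eps<\min\{1/2,a-1\}$, and a net at scale $\ell_1$. Split $P\psi_i=z^0+z^1$, where $z^0=(f^0,0)$ solves \eqref{EL} in $Z^0$ for the indicator of $X_i$. Corollary~\ref{cor:data} gives
\begin{equation}\label{inode}
\|\chi_\nu z^0\|_Z\lesssim w_i\ell_1^{-a-d/2}k_{\ell_1}(x_\nu,X_i).
\end{equation}
Since $\delta(X_i)\ge r$, we have $k_{\ell_1}(y,X_i)\lesssim_rR_{\ell_1}(y,X_i)^{\eps-d-a}$. By \eqref{sob},
\[
|f^0(y)|\lesssim_rw_i\ell_1^{-d}\bigl(1+|y-X_i|/\ell_1\bigr)^{\eps-d-a}.
\]
Here $a-\eps>1$. So $\int|f^0|\lesssim_rw_i$, while $\int|y-X_i||f^0|\dd y$ and the supremum of $|f^0|$ outside $B(X_i,r/2)$ are $O_r(w_i\ell_1)$. The function $G(x,\cdot)$ is integrable on $D$ and Lipschitz on $B(X_i,r/2)$, uniformly in $x$. Therefore
\begin{equation}\label{z0}
\Bigl|\cT z^0(x)-G(x,X_i)\int_Df^0\Bigr|\lesssim_rw_i\ell_1 .
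\end{equation}

The remainder $z^1=(f^1,g^1)$ satisfies $\cA(z^1,(f',g'))=-Q(z^0,(0,g'))$ for all $(f',g')\in Z$. Let $\|g'\|_{H^b}\le1$, and cut $g'$ into $O_r(1)$ pieces supported in balls of radius $r/(4C_0)$ centered on $\Gamma$. If $|x_\nu-X_i|\le r/2$, then Proposition~\ref{prop:Q}(b) and \eqref{inode} give
\[
|Q(\chi_\nu z^0,(0,g'))|\lesssim_r\ell_1^{a+d/2}\|\chi_\nu z^0\|_Z\lesssim w_ik_{\ell_1}(x_\nu,X_i),
\]
and these terms sum to $O_r(w_i)$. On the other cells, $k_{\ell_1}(x_\nu,X_i)\lesssim_r\ell_1^{d+a-\eps}\delta_\nu^{-a}$. By \eqref{locprin}, their sum has squared norm in $Z$ at most
\[
C_rw_i^2\ell_1^{d-2\eps}\sum_\nu\delta_\nu^{-2a}\lesssim_rw_i^2\ell_1^{1-2\eps}\le w_i^2 .
\]
Thus $\|z^1\|_\cA\lesssim_rw_i$. Lemma~\ref{lem:samp} and \eqref{sob} now give
\begin{equation}\label{z1}
\|f^1\|_{L^d}+\|g^1\|_{L^\infty}\lesssim_rw_i\bigl(\ell_1^{a-d/2+1}+\ell^{m-d/2}\bigr)\lesssim w_i\ell .
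\end{equation}
The left side controls both $\|\cT z^1\|_{L^\infty}$ and $|\omega_i-\int f^0|$. With \eqref{z0}, this proves \eqref{main}.

{\it Quadrature.} Let $h\in Z$ equal $\varphi$ on $D_j$ and zero on the other component. By \eqref{erreq}, $\|P\hT h-h\|_\cA\lesssim\|h\|_Z$. By Lemma~\ref{lem:samp} and (A3), both components of $P\hT h-h$ have $L^2$ norm $O(\ell_1^a\|h\|_Z)$. Integrating them as in the definition of $\omega_i$ gives \eqref{quad}.
\end{proof}

For random designs, the weights are asymptotically those of Monte Carlo integration. This supplies the normalization needed in the interpretation of \cite{HO}.

\begin{theorem}[{\bf Random nodes}]\label{thm:random}
Consider a random design satisfying \eqref{lam}. For every $r>0$, almost surely,
\[
\sup_{(x,i)\in\mathcal E_r}\bigl|Np(X_i)\,\psi_i(x)-\cG(x,X_i)\bigr|\longrightarrow0\qquad\text{as }N\to\infty .
\]
\end{theorem}

\begin{proof}
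By Theorem~\ref{thm:green}, it suffices to show that $p(X_i)\omega_i=w_i+o(w_i)$ uniformly over the nodes occurring in $\mathcal E_r$. Let $X_i\in D_j$ be such a node. Put $z=z^0$ if $j=1$ and $z=P\psi_i$ if $j=2$, and let $u$ be the component of $z$ on $D_j$.

First, $\omega_i=\int_{D_j}u+o(w_i)$. For $j=1$ this is \eqref{z1}. For $j=2$, we use $\|\chi_\nu\cL\psi_i\|_{L^2}\le\ell_1^a\|\chi_\nu z\|_*$ and \eqref{bnode} to get
\[
\int_D\phi\,|\cL\psi_i|\lesssim w_i(\ell_1/\ell)^a\sum_\nu\kappa_\nu\lesssim w_i\ell^{3/2}.
\]

Next, test \eqref{EL} with the indicator of $D_j$, which belongs to $Z$, and to $Z^0$ when $j=1$. By \eqref{bnode} or \eqref{inode},
\[
\Bigl|\int u\dd\mu_j-w_i\Bigr|\lesssim\lambda\|z\|_Z\lesssim w_i\ell_j^{a_j-d_j/2}=o(w_i).
\]
The same two bounds show that, for a net at scale $\ell_j$,
\[
u=w_i\ell_j^{-d_j}\sum_\nu k_{\ell_j}(x_\nu,X_i)\,\zeta_\nu,\qquad
\operatorname{supp}\zeta_\nu\subset B_\nu,\qquad\|\zeta_\nu\|_{H^{a_j}}\lesssim\ell_j^{d_j/2-a_j}.
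\]
By Sobolev embedding, the $\zeta_\nu$ are uniformly bounded, and $|\zeta_\nu(y)-\zeta_\nu(y')|\lesssim(|y-y'|/\ell_j)^\xi$ for some $\xi\in(0,1)$.

Fix $\tau\in(0,1)$, and partition $D_j$ into sets of diameter $O(\tau\ell_j)$ and measure comparable to $(\tau\ell_j)^{d_j}$. We have $N\ell_j^{d_j}/\log N\to\infty$. By Chernoff's inequality and the Borel--Cantelli lemma, almost surely for large $N$, the $\mu_j$-measure of every such set is within a factor $1\pm\tau$ of its probability. On this event,
\[
\Bigl|\int\zeta_\nu\dd\mu_j-\int_{D_j}\zeta_\nu p\Bigr|\lesssim\tau^\xi\ell_j^{d_j}
\]
for all $i$ and $\nu$ at once. Sum over $\nu$ and let $\tau\to0$ along a sequence. This gives $\int u\dd\mu_j=\int_{D_j}up+o(w_i)$. Finally, Lemma~\ref{lem:k}(a) and uniform continuity of $p$ give $\int_{D_j}up=p(X_i)\int_{D_j}u+o(w_i)$.
\end{proof}

\section{Stability and reconstruction error bounds}\label{sec:err}

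We now pass from individual basis functions to the operator $\hT$.

\begin{theorem}[{\bf Weak discrete maximum principle}]\label{thm:max}
For every admissible design, every $2d<q<\infty$, and arbitrary data $h=(f,g)$ at the nodes,
\[
\|\hT h\|_{L^\infty(D)}\lesssim\Bigl(\sum_{X_i\in D}w_i|f(X_i)|^q\Bigr)^{1/q}+\max_{X_i\in\Gamma}|g(X_i)| .
\]
In particular, $\sup_{x\in D}\sum_{i=1}^N|\psi_i(x)|\le C$, where $C$ depends only on $D,\cL,m,\theta$.
\end{theorem}

\begin{proof}
Every boundary node satisfies $|x-X_i|\ge\delta(x)$, and $\mu_2(B(x,s))\lesssim s^{d-1}$ for $s\ge\ell$. Dyadic summation of \eqref{poisson} gives $\sum_{X_i\in\Gamma}|\psi_i(x)|\lesssim1$.

Now let $g=0$. Apply Corollary~\ref{cor:data} to each $\chi_{\nu'}f$, and use H\"older's inequality with $\mu_1(B_{\nu'})\lesssim\ell^d$. We obtain
\[
\|\chi_\nu P\hT h\|_*\lesssim\ell_1^{-a}\ell^{d/2}c_\nu,\qquad
c_\nu=\ell^{-d/q}\sum_{\nu'}k_\ell(x_\nu,x_{\nu'})\|\chi_{\nu'}f\|_{L^q(\mu_1)} .
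\]
Schur's test gives $\ell^d\sum c_\nu^q\lesssim\|f\|_{L^q(\mu_1)}^q$, and Lemma~\ref{lem:cells}(b) finishes the estimate. For the last assertion, take $h(X_i)=\operatorname{sign}\psi_i(x)$ and note that $\mu_1(D)\lesssim1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:green} omits the interior nodes within distance $r$ of $x$ or of $\Gamma$. Their total weight is $O(r+\ell)$. By Theorem~\ref{thm:max}, the sum of $|\psi_i(x)|$ over these nodes is $O((r+\ell)^{1/q})$, so their combined effect is small.
\end{remark}

\begin{theorem}[{\bf Uniform convergence rates on H\"older classes}]\label{thm:rate}
Let $0<\beta,\gamma<m-2$. For every admissible design and all $f\in C^\beta(\oD)$ and $g\in C^\gamma(\Gamma)$,
\[
\|\hT h-\cT h\|_{L^\infty(D)}\lesssim\ell_1^\beta\|f\|_{C^\beta}+\ell_2^\gamma\|g\|_{C^\gamma}.
\]
\end{theorem}

\begin{proof}
By linearity we may treat $f$ and $g$ separately and assume that both have norm one. Take Littlewood--Paley decompositions $f=\sum_tf_t$ and $g=\sum_tg_t$ over dyadic $t\le1$, with
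\[
\|\nabla^nf_t\|_{L^\infty}\le C_nt^{\beta-n},\qquad\|\nabla^ng_t\|_{L^\infty}\le C_nt^{\gamma-n}.
\]
Both $\cT$ and $\hT$ are bounded in the maximum norm. So the sums $\sum_{t<\ell_1}f_t$ and $\sum_{t<\ell}g_t$ contribute $O(\ell_1^\beta)$ and $O(\ell^\gamma)$. We discard them.

Choose exponents in \eqref{exps} with $\alpha<\min\{2,m-1-\gamma\}$ and $\eps<a-\beta$. Consider a remaining term: either $z_t=(f_t,0)$ with $M_t=t^{\beta-a}$, or $z_t=(0,g_t)$ with $M_t=t^{\gamma-m}$. Put $\tau=\max\{t,\ell\}$, and cut $z_t$ into pieces $\zeta_\iota$ using a net $\{y_\iota\}$ at scale $\tau$. The derivative bounds give $\|\zeta_\iota\|_{Z_q}\lesssim M_t\tau^{d/q}$ for $2\le q<\infty$. If $v$ is supported in a cell $B_\nu$ at scale $\ell$, we claim that
\begin{equation}\label{twoscale}
|Q(\zeta_\iota,v)|\lesssim M_t\,\ell^{d/2}(\tau/\ell)^{\eps}\,k_\tau(y_\iota,x_\nu)\|v\|_Z .
\end{equation}
For $|y_\iota-x_\nu|\le3C_0\tau$, this is Proposition~\ref{prop:Q}(a) with $q=d/\eps$. Otherwise it follows from Proposition~\ref{prop:Q}(b), because $\ell/(\ell+s)\le\tau/(\tau+s)$ for all $s\ge0$.

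{\it Interior input.} Let $h=\sum_{t\ge\ell_1}(f_t,0)$ and $e=P\hT h-h$. By \eqref{erreq}, \eqref{twoscale}, and Lemma~\ref{lem:k}(a),
\[
F_\nu(e)\lesssim\ell^{d/2}\sum_{t\ge\ell_1}t^{\beta-a}(t/\ell_1)^\eps\lesssim\ell_1^{\beta-a}\ell^{d/2}.
\]
Theorem~\ref{thm:loc} gives the same bound for $\|\chi_\nu e\|_*$. Lemma~\ref{lem:cells}(b) then gives $\|\cT e\|_{L^\infty}\lesssim\ell_1^\beta$.

{\it Boundary input.} Let $h=\sum_{t\ge\ell}(0,g_t)$ and $e=P\hT h-h$. Only pieces whose cells meet $\Gamma$ occur. Lemma~\ref{lem:k}(d) at scale $t$, and the inequality $\delta_\ell\le(t/\ell)\delta_t$, give
\[
F_\nu(e)\lesssim\ell^{d/2}\delta_\ell(x_\nu)^{-2-\sigma}\sum_{t\ge\ell}t^{\gamma-m}(t/\ell)^{1+\alpha}
\lesssim\ell^{\gamma+d/2-m}\sum_{\nu'\in I_\Gamma}k_\ell(x_\nu,x_{\nu'}).
\]
The last step uses $\gamma+1+\alpha<m$ and Lemma~\ref{lem:k}(d) at scale $\ell$. By Theorem~\ref{thm:loc} and Lemma~\ref{lem:k}(b), the same bound holds for $\|\chi_\nu e\|_Z$. Lemma~\ref{lem:cells}(a) yields
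\[
|\cT e(x)|\lesssim\ell^\gamma\sum_{\nu'\in I_\Gamma}\delta_\ell(x)^{1-\eps}R_\ell(x,x_{\nu'})^{\eps-d}\lesssim\ell^\gamma .
\]
In both cases $\cT e=\hT h-\cT h$ on $D$, and the proof is complete.
\end{proof}

\begin{corollary}[Simultaneous optimality]\label{cor:opt}
Let $0<\beta,\gamma<m-2$. For quasi-uniform designs with $\lambda=0$,
\[
\sup_{\|f\|_{C^\beta}\le1,\ \|g\|_{C^\gamma}\le1}\|\hT h-\cT h\|_{L^\infty(D)}\asymp N_1^{-\beta/d}+N_2^{-\gamma/(d-1)}.
\]
The lower bound holds for every deterministic method, linear or not, that uses $N_1$ values of $f$ and $N_2$ values of $g$.
\end{corollary}

\begin{proof}
Here $\ell_j\asymp N_j^{-1/d_j}$, so the upper bound is Theorem~\ref{thm:rate}. The lower bound is the standard bump argument, applied to the nodes that the method uses for zero data. Fix $x_0\in D$ and a closed cube in $D\setminus\{x_0\}$ on which $G(x_0,\cdot)$ does not vanish. Divide it into between $2N_1$ and $CN_1$ equal cubes. Put a nonnegative bump of height $cN_1^{-\beta/d}$ in each cube whose interior contains no node. The sum $f$ has $\|f\|_{C^\beta}\le1$ and $|\cT(f,0)(x_0)|\gtrsim N_1^{-\beta/d}$. On $\Gamma$, take one bump $g$ of height $cN_2^{-\gamma/(d-1)}$ in a cap without nodes. The method cannot distinguish either input from its negative.
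\end{proof}

For independent nodes, the choice $\lambda_j=\eta_1^{2a_j}$ is also almost surely admissible for large $N$. It gives $\ell_1\asymp\ell_2\asymp(\log N/N)^{1/d}$ in Theorem~\ref{thm:rate}.

\begin{corollary}[Continuous and discontinuous inputs]\label{cor:disc}
Let $f$ and $g$ be bounded and continuous almost everywhere on $D$ and $\Gamma$, respectively. Let $S$ be the set of discontinuities of $g$, and let $r>0$. Along any sequence of admissible designs with fixed $\theta$ and $\ell\to0$, we have $\hT h\to\cT h$ uniformly on $\{x\in D:\operatorname{dist}(x,S)\ge r\}$. If $g$ is continuous, the convergence is uniform on $D$.
\end{corollary}

\begin{proof}
Fix $2d<q<\infty$ and $\tau>0$. By mollifying local suprema and infima, we find smooth functions $f^-\le f\le f^+$ and $g^-\le g\le g^+$ such that
\[
\|f^+-f^-\|_{L^q}\le\tau,\qquad\|g^+-g^-\|_{L^1}\le\tau,\qquad g^+-g^-\le\tau\ \text{ where }\operatorname{dist}(\cdot,S)\ge r/2 .
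\]
For small $\ell$, (A1) shows that the first two bounds also hold, up to a constant, for the measures $\mu_1$ and $\mu_2$. Let $h^-=(f^-,g^-)$. If $\operatorname{dist}(x,S)\ge r$, then Theorem~\ref{thm:max} and \eqref{poisson} give $|\hT(h-h^-)(x)|\lesssim_r\tau$. The same bound holds for $\cT$ by \eqref{W}. Finally, $\hT h^-\to\cT h^-$ uniformly by Theorem~\ref{thm:rate}, and $\tau$ is arbitrary.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Mat\'ern kernels, smooth elliptic Dirichlet problems, and admissible designs, the kernel basis behaves as a weighted discretization of Green's formula. The boundary basis functions obey a Poisson kernel bound, up to an arbitrarily small loss in the exponents, and the learned operator obeys a weak maximum principle. One precomputed operator therefore converges for Riemann integrable sources and continuous boundary data. With unregularized quasi-uniform collocation it is order optimal on every H\"older class of order below $m-2$, without knowledge of that order.

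The proofs use the finite smoothness of the kernel and the smoothness of the boundary and coefficients. They do not cover the Gaussian kernel, the square domain, or the discontinuous permeability in the experiments of \cite{HO}, and the constants are not explicit in the Helmholtz frequency. We also do not know whether one can take $\eps=0$ in \eqref{poisson}. Proposition~\ref{prop:Q} contains all the information about the kernel that we used beyond $Q(z,z)\asymp\|z\|_Z^2$, so it is the natural starting point for extensions to other Sobolev kernels.

\appendix
\section{Detailed proof of the off-diagonal estimate}\label{app}

Put $D^e=\R^d\setminus\oD$, and let $p'$ be the exponent conjugate to $p$. Extend $\cL$ to a uniformly elliptic operator on $\R^d$ whose coefficients are bounded with all derivatives. We use the standard calculus of pseudodifferential operators, including their $L^p$ bounds and kernel estimates \cite[Chapter VI]{Stein}.

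We also use the following case of Grubb's regularity theorem \cite[Theorem 2]{Gru}. The operator $\Lambda^{2m}$ has type and factorization index $m$, and at order $s=m$ the transmission space of that theorem is the space of $H^m_q$ functions supported in $\overline\Omega$.
\begin{quote}
(G) Let $\Omega$ be smooth and bounded, and let $1<q<\infty$. Suppose that $v\in H^s_q$ for some $s>m-1/q'$, that $\operatorname{supp}v\subset\overline\Omega$, and that $(\Lambda^{2m}v)|_\Omega\in H^{-m}_q(\Omega)$. Then $v\in H^m_q$.
\end{quote}
The corresponding norm estimate follows from the closed graph theorem.

\begin{lemma}[A priori estimate]\label{lem:apriori}
Let $1<p<\infty$ and $u\in H^m$. Suppose that $Pu\in Z_p$ and that $|\langle u,\varphi\rangle|\le M\|\varphi\|_{m,p'}$ for all $\varphi\in C_c^\infty(D^e)$. Then $\|u\|_{m,p}\lesssim\|Pu\|_{Z_p}+M$.
\end{lemma}

\begin{proof}
For $F\in H^{-m}$, let $SF\in H^m$ be the function that vanishes on $D$ and satisfies $\Lambda^{2m}SF=F$ in $D^e$. We first show that
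\begin{equation}\label{S}
\|SF\|_{m,q}\lesssim\|F\|_{-m,q}\qquad(F\in C_c^\infty(\R^d),\ 1<q<\infty).
\end{equation}
The case $q=2$ is the energy estimate. Since $S$ is symmetric, it suffices to treat $q>2$. Fix a ball $B\supset\oD$ and $\chi\in C_c^\infty(B)$ equal to one near $\oD$. Then
\[
SF=(1-\chi)\Lambda^{-2m}F+v,\qquad v=SF_1,\qquad F_1=\Lambda^{2m}\chi\Lambda^{-2m}F ,
\]
and $\|F_1\|_{-m,r}\lesssim\|F\|_{-m,q}$ for $2\le r\le q$. In particular $v$ is controlled in $H^m$.

Suppose that $v$ is controlled in $H^m_r$, and let $r<\tilde r\le q$ with $1/r-1/\tilde r\le1/(4d)$. Then $[\Lambda^{2m},\chi]v$ is controlled in $H^{1-m}_r\subset H^{-m}_{\tilde r}$, and $\chi v$ in $H^{m-1/4}_{\tilde r}$. Moreover,
\begin{align*}
\Lambda^{2m}((1-\chi)v)&=(1-\chi)F_1-[\Lambda^{2m},\chi]v&&\text{in }\R^d,\\
\Lambda^{2m}(\chi v)&=\chi F_1+[\Lambda^{2m},\chi]v&&\text{in }B\setminus\oD .
\end{align*}
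Invert $\Lambda^{2m}$ in the first equation and apply (G) to the second. This controls $v$ in $H^m_{\tilde r}$. Finitely many steps prove \eqref{S}.

By \eqref{iso}, $u|_D$ has an extension in $H^m\cap H^m_p$ with $H^m_p$ norm $O(\|Pu\|_{Z_p})$. Subtracting it, we may assume that $u=0$ on $D$. For $F\in C_c^\infty(\R^d)$, the function $SF$ is a limit of elements of $C_c^\infty(D^e)$ in both $H^m$ and $H^m_{p'}$, by local translation and mollification. Hence $|\int uF|=|\langle u,SF\rangle|\lesssim M\|F\|_{-m,p'}$, and the lemma follows by duality.
\end{proof}

A {\bfi cutoff at scale $r$} about $x$ is a smooth function supported in $B(x,Cr)$ whose derivatives of order $n$ are $O(r^{-n})$. Put $\|u\|_{s,p;r}=\|(r^{-2}-\Delta)^{s/2}u\|_{L^p}$. For $s\ge0$ and $r\lesssim1$, this norm dominates $\|u\|_{s,p}$, and cutoffs at scale $r$ act boundedly on it.

\begin{lemma}[Scale-invariant estimates]\label{lem:scale}
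Let $r\lesssim1$ and $1<p,q<\infty$, and let $\chi$ be a cutoff at scale $r$ about $x$. Let $B'$ denote a ball of radius at least $cr$ in $B(x,Cr)$.
\begin{enumerate}[label=(\alph*)]
\item Let $s>0$ and $M=\|u\|_{s,p}+r^{-s-d/p'}\|u\|_{L^1(B')}$. Then, for $t\ge r$,
\[
\|\chi u\|_{s,p;r}\lesssim M,\qquad\|u\|_{L^1(B(x,t))}\lesssim(t/r)^{d+\lceil s\rceil}r^{s+d/p'}M .
\]
\item Let $u\in H^m\cap H^m_p$, and let $v\in H^m$ have compact support. If $\cL u=0$ within distance $r$ of $\operatorname{supp}v$, then $|\langle u,v\rangle|\lesssim r^{-m-d/p}\|u\|_{m,p}\|v\|_{L^1}$.
\item Let $u\in H^m\cap H^m_p$ and $v\in C_c^\infty(\R^d)$ each vanish on some ball $B'$. If $0\le1/p-1/q\le1/d$, then
\[
|\langle u,\chi v\rangle-\langle\chi u,v\rangle|\lesssim r^{d/q-d/p}\|u\|_{m,p}\|v\|_{m,q'} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $u=u_{\rm lo}+u_{\rm hi}$ by a smooth frequency cutoff at $|\xi|\asymp1/r$. The Mikhlin and Bernstein inequalities give
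\[
\|u_{\rm hi}\|_{s,p;r}\lesssim\|u\|_{s,p},\qquad
\|\nabla^nu_{\rm lo}\|_{L^\infty}\lesssim r^{s-n-d/p}\|u\|_{s,p}\quad(n\ge\lceil s\rceil).
\]
Let $\pi$ be the Taylor polynomial of $u_{\rm lo}$ at $x$ of degree $\lceil s\rceil-1$. By Taylor's formula, both claims hold with $u-\pi$ on the left. Consequently $\|\pi\|_{L^1(B')}\lesssim r^{s+d/p'}M$. Equivalence of norms on polynomials, after dilation, gives both claims for $\pi$.

(b) Let $E$ be a parametrix of $\cL$. Then $\Lambda^{2m}u$ equals $\Lambda^{2m}E\cL u$ plus a smoothing operator applied to $u$. The operator $\Lambda^{2m}E$ has order $2m-2$, so its kernel is $O(|y-y'|^{-d-2m+2})$. Fix $y\in\operatorname{supp}v$, and apply (a) with $s=a$ to $\cL u$, which vanishes on $B(y,r)$. The sum over dyadic annuli converges because $\lceil a\rceil<2m-2$. It gives $|\Lambda^{2m}u(y)|\lesssim r^{-m-d/p}\|u\|_{m,p}$. Since $\Lambda^{2m}u$ is smooth near $\operatorname{supp}v$, we may integrate this bound against $v$.

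(c) Let $\zeta$ be a cutoff at scale $r$ equal to one within distance $r$ of $\operatorname{supp}\chi$. The expression to be estimated equals the same expression for $(\zeta u,\zeta v)$, plus
\[
\langle(1-\zeta)u,\chi v\rangle-\langle\chi u,(1-\zeta)v\rangle .
\]
These two terms have the required bound by (a) and (b). For the pair $(\zeta u,\zeta v)$, dilate to unit scale. The symbol of the inner product becomes $(r^2+|\xi|^2)^m$. Write it as a bounded symbol supported in $|\xi|\le1$ plus a symbol of order $2m$, both uniformly in $r$. The first contributes at most a constant times the product of the $L^1$ norms. The commutator of the second with $\chi$ maps $H^m_p$ to $H^{1-m}_p\subset H^{-m}_q$. Undoing the dilation gives the bound $Cr^{d/q-d/p}\|\zeta u\|_{m,p;r}\|\zeta v\|_{m,q';r}$, and (a) completes the proof.
\end{proof}

Suppose that $z\in Z$ is supported in a ball of radius $\rho$, and let $1<p\le2$. Poincar\'e's inequality, dilation, and the embeddings for compactly supported functions give $\|z\|_{Z_p}\lesssim\rho^{d/p-d/2}\|z\|_Z$. Since $Jz$ is orthogonal to $C_c^\infty(D^e)$, Lemma~\ref{lem:apriori} yields
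\begin{equation}\label{Jp}
\|Jz\|_{m,p}\lesssim\rho^{d/p-d/2}\|z\|_Z .
\end{equation}
The next lemma improves this bound for inputs far from $\Gamma$. It also improves the integrability of $Jz$ far from the input.

\begin{lemma}[Decomposition of a local response]\label{lem:dec}
Let $1<p<2$, $x\in\oD$, and $C_0\rho\le R\le\operatorname{diam}D$, where $C_0$ is large. Let $z=(f,g)$ be supported in $B(x,\rho)$, with $\|z\|_Z\le1$. Put
\[
r=\rho+\min\{\delta(x),R\},\qquad M=\rho^{d/2+a}r^{-a-d/p'} .
\]
Then $Jz=u^0+u^1+u^2$ in $H^m$, where $u^0$ is supported in $B(x,\frac18\min\{\delta(x),R\})$, $u^1$ is supported in $B(x,R/4)$, and
\begin{gather*}
\|u^0\|_{L^1}\lesssim r^{m+d/p'}M,\qquad\|u^1\|_{m,p}+\|u^2\|_{m,p}\lesssim M,\qquad
\|u^2\|_{m,p'}\lesssim R^{d/p'-d/p}M .
\end{gather*}
Moreover, $u^0=0$ unless $r\le2\min\{\delta(x),R\}$.
\end{lemma}

\begin{proof}
By \eqref{sob}, $\|f\|_{L^1}\lesssim\rho^{a+d/2}$ and $\|g\|_{L^1}\lesssim\rho^{a+1+d/2}$. Write $U=Jz$.

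{\it Step 1: the local part.} Let $r'=c_0\min\{\delta(x),R\}$, where $c_0\le1/8$ is so small that $\cL$ is uniformly coercive on $H^1_0$ of balls of radius $r'$. Take $C_0>8/c_0$. If $r'<8\rho$, then $r\asymp\rho$ and $\delta(x)<R$. In this case we put $u^0=0$ and $w=U$, and \eqref{Jp} gives $\|w\|_{m,p}\lesssim M$.

If $r'\ge8\rho$, then $g=0$ and $r'\asymp r$. Solve $\cL v=f$ in $B(x,r')$ with zero boundary values. The Green's function bound and interior regularity on the rescaled ball give
\[
\|v\|_{L^1}\lesssim r^2\|f\|_{L^1},\qquad
|\nabla^nv|\lesssim r^{2-d-n}\|f\|_{L^1}\quad\text{where }\tfrac12r'\le|\cdot-x|\le\tfrac34r' .
\]
Put $u^0=\chi v$, where $\chi$ is a cutoff at scale $r$, equal to one on $B(x,r'/2)$ and supported in $B(x,3r'/4)$. Then $u^0$ has the stated bound. Let $w=U-u^0$ and $1<q<\infty$. The norm of $Pw=(-[\cL,\chi]v,0)$ in $Z_q$ is $O(r^{-a-d/q'}\|f\|_{L^1})$. For $\varphi\in C_c^\infty(D^e)$, Lemma~\ref{lem:scale}(b) gives
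\[
|\langle w,\varphi\rangle|=|\langle u^0,\varphi\rangle|\lesssim r^{-a-d/q'}\|f\|_{L^1}\|\varphi\|_{m,q'} .
\]
Lemma~\ref{lem:apriori} with $q=p$ and $q=p'$ yields $\|w\|_{m,p}\lesssim M$ and $\|w\|_{m,p'}\lesssim r^{d/p'-d/p}M$. If $\delta(x)\ge R$, then $r\asymp R$, and we finish with $u^1=0$ and $u^2=w$.

{\it Step 2: cutoffs at scale $R$.} Now let $\delta(x)<R$. Since $D$ is smooth and connected, there is a ball $B'\subset D\cap B(x,R)\setminus B(x,R/4)$ of radius $cR$. On $B'$ we have $w=\cT z$, and \eqref{W} and \eqref{rep} give
\[
|w|\lesssim R^{1-d}\bigl(R\|f\|_{L^1}+\|g\|_{L^1}\bigr)\lesssim R^{2-d}\rho^{a+d/2}.
\]
Hence $R^{-m-d/p'}\|w\|_{L^1(B')}\lesssim M$. By Lemma~\ref{lem:scale}(a), every cutoff $\chi$ at scale $R$ about $x$ satisfies
\begin{equation}\label{cut}
\|\chi w\|_{m,p}\lesssim M,\qquad\|\chi U\|_{L^1}\lesssim R^{m+d/p'}M .
\end{equation}

{\it Step 3: improved integrability.} Take cutoffs $\chi_0,\dots,\chi_d$ at scale $R$, equal to one on $B(x,R/7)$ and supported in $B(x,R/4)$, such that $\chi_{n+1}=1$ within distance $cR$ of $\operatorname{supp}\chi_n$. Put $U_n=(1-\chi_n)U=(1-\chi_n)w$. Let $1/q_0,\dots,1/q_d$ be equally spaced, with $q_0=p$ and $q_d=p'$. We prove by induction that
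\begin{equation}\label{ind}
\|U_n\|_{m,q_n}\lesssim R^{d/q_n-d/p}M .
\end{equation}
The case $n=0$ follows from \eqref{cut}. Assume \eqref{ind} for $n$, and write $\chi=\chi_{n+1}$ and $q=q_{n+1}$. We have $PU_{n+1}=(-[\cL,\chi]U_n,0)$. The commutator has order one, and $U_n$ vanishes on $B(x,R/7)$. Lemma~\ref{lem:scale}(a) and the Sobolev inequality at scale $R$ therefore give
\[
\|PU_{n+1}\|_{Z_q}\lesssim R^{d/q-d/q_n}\|U_n\|_{m,q_n}\lesssim R^{d/q-d/p}M .
\]
For $\varphi\in C_c^\infty(D^e)$ we have $\langle U,(1-\chi)\varphi\rangle=0$. Since $U_{n+1}=(1-\chi)U_n$, it follows that
\[
\langle U_{n+1},\varphi\rangle=-\langle\chi_nU,(1-\chi)\varphi\rangle+\bigl(\langle U_n,\chi\varphi\rangle-\langle\chi U_n,\varphi\rangle\bigr).
\]
The function $\varphi$ vanishes on $B'$. For the first term use Lemma~\ref{lem:scale}(a),(b) and \eqref{cut}. For the second use Lemma~\ref{lem:scale}(c). Both terms are $O(R^{d/q-d/p}M\|\varphi\|_{m,q'})$. Lemma~\ref{lem:apriori} now proves \eqref{ind} for $n+1$. Finally, take $u^1=\chi_dw$ and $u^2=U_d$.
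\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
Part (a) follows from $|Q(z,z_1)|\le\|Jz\|_{m,q}\|Jz_1\|_{m,q'}$, Lemma~\ref{lem:apriori}, and \eqref{Jp}.

For (b), normalize $\|z_i\|_Z=1$ and choose $p$ with $d/p'=\eps/2$. Decompose $Jz_i=u_i^0+u_i^1+u_i^2$ by Lemma~\ref{lem:dec}, with constants $M_i$, and put $v_i=u_i^0+u_i^1$. We show that each of the following groups of terms in $\langle Jz_1,Jz_2\rangle$ is $O(R^{d/p'-d/p}M_1M_2)$.

The supports of $v_1$ and $v_2$ are at least $R/2$ apart, and $\|v_i\|_{L^1}\lesssim R^{m+d/p'}M_i$ by Lemma~\ref{lem:scale}(a). The kernel bound for $\Lambda^{2m}$ gives
\[
|\langle v_1,v_2\rangle|\lesssim R^{-d-2m}\|v_1\|_{L^1}\|v_2\|_{L^1}\lesssim R^{d/p'-d/p}M_1M_2 .
\]
The terms $\langle u_1^2,u_2^1+u_2^2\rangle$ and $\langle u_1^1,u_2^2\rangle$ have the same bound by H\"older's inequality. If $u_2^0\ne0$, then within distance $cr_2$ of its support we have $u_1^2=Jz_1$ and $\cL Jz_1=0$. By Lemma~\ref{lem:scale}(b),
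\[
|\langle u_1^2,u_2^0\rangle|\lesssim r_2^{-m-d/p'}\|u_1^2\|_{m,p'}\|u_2^0\|_{L^1}\lesssim R^{d/p'-d/p}M_1M_2 .
\]
The last term, $\langle u_1^0,u_2^2\rangle$, is symmetric to this one. Since $R^{d/p'-d/p}=R^{\eps-d}$ and $M_i=\rho_i^{d/2}r_i^{-\eps/2}(\rho_i/r_i)^a$, this is the stated estimate.
\end{proof}

\end{document}
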